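# Replacing Softmax is not Enough (for Size Generalisation Beyond Finite Automata)

Claude

*Autonomous unpublished manuscript*

## Abstract

The coefficients of `softmax` attention disperse on large inputs, and many replacements have been proposed to restore size generalisation. We determine what such replacements can achieve. Our setting includes linear, sigmoid, sparse, hard, local, stick-breaking and selective attention, with unbounded activations, arbitrary feedforward maps and unlimited chain of thought. We ask that the answer be right at every size despite small *relative* rounding errors in attention. The tasks solvable in this way are exactly the *star-free* ones, which counter-free finite automata recognise. If attention sees order only through its mask, they are exactly the *sharp* ones, and top-$k$ attention solves them at the same depth without chain of thought. In that case we also find the optimal training size, up to logarithmic factors. Finally, in exact arithmetic, every attention function that treats equal logits equally either disperses or admits no computable training size.

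## 1. Motivation

A reasoning system should keep working when its input grows. Veličković et al. (2025) showed that `softmax` stands in the way: over a finite vocabulary, every coefficient of a global head is $\Theta(1/n)$ on $n$ items, and rounding eventually erases even the maximum item. They closed with a list of designs that evade their argument, namely unnormalised, selective, hard and local attention, and discontinuous feedforward layers.

Evading one impossibility proof does not show that a design is *enough*. Here we ask which tasks any combination of these designs can solve at all sizes in the presence of rounding.

A *task* is a map $f$ from words over a vocabulary $\Sigma$ of size $K$ to a finite set of answers. Write $w\sim w'$ if $f(uwv)=f(uw'v)$ for all words $u,v$. Two classes of tasks will appear.

- We call $f$ **$s$-sharp** if every input has a *certificate* of at most $s$ positions, meaning that deleting any collection of the other positions preserves the answer. It is *sharp* if this holds for some $s$. For example, `max` is $1$-sharp.
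- The task is *regular* if $\sim$ has finitely many classes. It is **star-free** if, in addition, some $n$ satisfies $z^n\sim z^{n+1}$ for every word $z$ (Schützenberger, 1965). Detecting two adjacent $a$'s is star-free but not sharp. Parity, majority, bracket matching and checking a copy are not star-free.

**Key Theoretical Results.** We classify the tasks that can be solved at all sizes under rounding.

| Layers | Solvable tasks, with or without chain of thought |
|---|---|
| Order seen only through masks | exactly the sharp tasks (Corollary 3.3) |
| Also windows, distance decay and gates | exactly the star-free tasks (Theorem 2.2) |
| Also rotary or sinusoidal encodings | only regular tasks in $\mathrm{AC}^0$ (Proposition 2.3) |

Theorem 2.2 is the main result. For the first row we prove more. A model with $L$ layers that tolerates relative error $\epsilon$ can be replaced by a top-$k$ Transformer of the same depth, and it is determined among such models by inputs of size $\tilde\Theta(\epsilon^{-L})$ (Section 3). Section 4 shows that, once tolerance is dropped, no symmetric cure for dispersion has a computable guarantee of this kind.

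**Background.** The limitations proved by Hahn (2020), Veličković et al. (2025) and Pasten et al. (2025) rest on bounded logits and continuity, and the proposed replacements are designed to escape those arguments.

The closest results to ours concern models with finitely many possible activations. Masked unique-hard attention recognises the star-free languages (Yang et al., 2024). Fixed-precision `softmax` corresponds to a fragment of temporal logic (Li & Cotterell, 2025). Nowak et al. (2026) obtain a star-free bound under floating-point evaluation, and Sarrof et al. (2024) connect the same class to nonnegatively gated recurrences. For recurrent networks with bounded state space, noise tolerance is known to force regularity (Casey, 1996; Maass & Orponen, 1998).

We assume neither finiteness nor boundedness. This matters because unnormalised attention and $\log n$ temperature scaling work by letting numbers grow. Our models can store arbitrarily large integers, so finite-state behaviour has to be derived.

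Chain of thought makes Transformers Turing-complete when precision may grow (Merrill & Sabharwal, 2024; Jiang et al., 2025), although Kraus et al. (2026) find barriers under a length-generalisation requirement. Training sizes that guarantee generalisation are known for certain shallow models (Chen et al., 2025; Izzo et al., 2025). Yang et al. (2026) show that they are exponential in the model's size at fixed precision, and uncomputable with exact count comparisons. Our upper bounds do not depend on width or weights.

**Primer on General Attentional Heads.** The input is framed by a begin marker and an end marker. Each position $i$ holds a *state* $x_i$ from an arbitrary set, initially determined by its token.

A *left head* consists of a gate $g(x,x',y)\ge0$ and a profile $\psi(x,y,\tau)\ge0$ that is non-increasing in $\tau\ge0$. For every state $y$, it gives position $i$ the *reading* $\lambda_i(y)$ defined by

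$$
\tau_{ij}=\sum_{j<h<i}g(x_i,x_h,x_j),\qquad 
\lambda_i(y)=\sum_{j<i:\;x_j=y}\psi(x_i,y,\tau_{ij}).
\tag{1}
$$

A *right head* is the mirror image. A *layer* has finitely many heads, and replaces $x_i$ by an **arbitrary** function of $x_i$ and all its readings. A *Transformer* is a stack of $L$ layers.

The final state of the last position specifies either an answer or a token to append. Appended tokens form the *chain of thought*. They look only to the left, and earlier positions are not recomputed. A Transformer is *causal* if it has no right heads. It is *order-blind* if every profile is identically $1$, so that its readings count the states on each side.

This definition contains the following mechanisms, and any stack of them.

- **Content-based attention.** Softmax, linear, sigmoid, differential, entmax and average-hard attention are functions of $x_i$ and the counts of states. So are their variants with a temperature depending on entropy or length. A rule defined only for integer counts can round its readings first.
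- **Decay and gating.** Take $\psi$ proportional to $e^{-\tau}$. A constant gate gives ALiBi. A gate depending on $(x_i,x_h)$ gives stick-breaking attention (Tan et al., 2025), and one depending on $(x_h,x_j)$ gives selective attention (Leviathan et al., 2025). A gate depending only on $x_h$ gives forget gates. Other profiles give power-law decay.
- **Local attention.** With $g=1$ and $\psi=\mathbf 1[\tau=0]$, the only nonzero reading identifies the previous state. Repeating this provides any fixed window exactly.

Fix $0<\epsilon\le1$, and write $a\approx b$ if $a\le(1+\epsilon)b$ and $b\le(1+\epsilon)a$. An **$\epsilon$-run** is a computation in which each sum in Equation 1 may be replaced by any value $\approx$ it: first the totals $\tau_{ij}$, then the readings formed from them. A Transformer **solves $f$ with tolerance $\epsilon$** if, on every input $w$, every $\epsilon$-run halts with answer $f(w)$.

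This is the worst-case relative error model of numerical analysis. Nothing underflows, overflows or saturates. Errors do not accumulate with the number of summands, and everything outside Equation 1 is exact.

## 2. Finite-State Collapse in Transformers

The idea is to hide a deletion inside the rounding errors. Distant positions can absorb the deletion as a small relative error. Nearby positions will miss it if the text on both sides of the cut looks as it did before. The difficulty lies at intermediate distances, because the model may adapt its decay rates to the input. We find a range of distances to which no head gives much weight, in the manner of concentration-compactness (Lions, 1984).

A bi-infinite word $\omega$ is *uniformly recurrent* if each of its finite factors recurs with bounded gaps. We use one standard consequence of Birkhoff's recurrence theorem (Furstenberg, 1981): given words over a finite alphabet whose lengths tend to infinity, there is a uniformly recurrent $\omega$ each of whose factors occurs in infinitely many of them.

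**Lemma 2.1 (Recurring stretches can be hidden).** *Fix a Transformer and a uniformly recurrent word $\omega$. For each $m$ in an infinite set $\mathcal M$, let $W_m$ be an input containing $\omega[-m,m]$, with positions numbered so that this occurrence occupies $[-m,m]$.*

*Then there are an infinite $\mathcal M'\subseteq\mathcal M$ and a radius $\rho$ with the following property. Suppose $p\ge1$ and $\omega[-\rho,\rho]=\omega[p-\rho,p+\rho]$, and let $W_m^-$ be $W_m$ with positions $1,\dots,p$ deleted. For all large $m\in\mathcal M'$, the inputs $W_m$ and $W_m^-$ have $\epsilon$-runs whose states agree at every surviving position, including the generated ones.*

*Proof.* We build a run on $W_m$ layer by layer, thinning $\mathcal M$ as we go. Before each layer we maintain this invariant:

> There are a constant $\varrho$ and integers $t=t_m\to\infty$ such that, for $|i|\le t$, the state at $i$ depends only on $m$ and the *pattern* $\omega[i-\varrho,i+\varrho]$.

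Initially $\varrho=0$ and $t=m$. Write $x(a)$ for the state of pattern $a$. There are finitely many patterns, so we can choose $D$ such that any $D$ consecutive positions of $\omega$ show all of them.

*Step 1: choosing the scales.* For a head of the current layer and patterns $a,b$, put

$$
\Gamma=\max_c g(x(a),x(c),x(b)),\qquad 
\alpha_m(\nu)=\psi(x(a),x(b),\Gamma\nu),\qquad 
Z_m=\sum_{\nu=2D}^{t}\alpha_m(\nu).
$$

For large $m$ and $\nu\ge2D$, the ratios $\alpha_m(\nu)/Z_m$ lie in $[0,1]$. If $Z_m=0$, the numerators vanish by monotonicity and we take the ratios to be zero.

By a diagonal argument, thin $\mathcal M$ so that all these ratios converge. Their limits sum to at most $1$ over $\nu$. Choose $E\ge2D$ such that the limits with $\nu\ge E$ sum to less than $\epsilon/(8D^2)$. For each fixed $R$ and all large $m$, we then have

$$
\sum_{\nu=E}^{2R}\alpha_m(\nu)\le\frac{\epsilon Z_m}{4D^2}.
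\tag{2}
$$

Hence Equation 2 also holds for some $R=R_m\le t_m$ tending to infinity slowly enough. There are finitely many heads and pairs $a,b$, so one $E$ and one sequence $R_m$ serve them all. Set $r=DE$ and $t'=\lfloor\sqrt R\rfloor$.

*Step 2: defining the run.* We describe left heads throughout, since right heads are symmetric. Positions with $|i|>t'$, including generated ones, are *outer*. They evaluate Equation 1 exactly on $W_m$.

An *inner* position, with $|i|\le t'$, divides its terms into three kinds.

- *Near* terms come from its $r$ immediate predecessors. They are evaluated exactly.
- *Far* terms have $j<-R$. They are evaluated with the frozen total $\sum_{j<h<0}g(x_i,x_h,x_j)$.
- *Middle* terms are the rest. They are dropped.

The far terms now depend on $i$ only through $x_i$. So the invariant holds for the next layer, with $\varrho+r$ and $t'$ in place of $\varrho$ and $t$. Let $\rho$ be the value of $\varrho$ after the last layer. None of these choices involves $p$.

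Now fix $p$ as in the statement, and let $V$ be either $W_m$ or $W_m^-$. Give each position of $V$ the states and readings just defined. It remains to show that these readings are permitted on $V$ when $m$ is large.

At each layer, positions $h$ and $h+p$ have the same pattern for $|h|\le r$. So every surviving position has the same $r$ neighbouring patterns on each side in both inputs. In particular, the near terms agree. Since $r\ge D$, any $D$ consecutive positions of $V$ within $[-t,t]$ still show every pattern.

*Step 3: inner positions.* For a far term, let $G=\max_c g(x_i,x(c),x_j)$. Its frozen total and its true total in $V$ differ by at most $(t'+p)G$. Both are at least $G\lfloor(R-t')/D\rfloor$. Thus they are equal if $G=0$, and otherwise their ratio tends to $1$, uniformly in $i$ and $j$. Freezing is therefore permitted.

Middle terms occur only in readings $\lambda_i(y)$ where $y=x(b)$ for some pattern $b$. Let $a$ be the pattern at $i$. Let $\Lambda$ be this reading on $V$ after freezing, with the middle terms still included.

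A term at distance $d\le t/2$ in $V$ has total at most $2d\Gamma$, whether frozen or not. Its value is therefore at least $\alpha_m(2d)$. Each group of $D$ consecutive distances contributes at least one such term, so

$$
\Lambda\ \ge\sum_{1\le q\le t/(2D)}\alpha_m(2qD)\ \ge\ \frac{Z_m}{2D}.
$$

A middle term has distance $r<d\le2R$ and total at least $\Gamma\lfloor(d-1)/D\rfloor$. By Equation 2, the middle terms sum to at most

$$
D\sum_{\nu=E}^{2R}\alpha_m(\nu)\le\frac{\epsilon Z_m}{4D}\le\frac\epsilon2\Lambda .
$$

Since $(1-\epsilon/2)(1+\epsilon)\ge1$, dropping them is permitted.

*Step 4: outer positions.* Only $V=W_m^-$ and $i>t'$ need checking. Put $J=\lfloor(t'-p)/D\rfloor$, which tends to infinity.

For $j\le0$, the deletion lowers $\tau_{ij}$ by at most $pG$, with $G$ as above. The remaining total is at least $JG$. Once $p\le\epsilon J$, we may therefore keep the totals from $W_m$.

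A reading also loses at most $p$ terms, those with $1\le j\le p$. If it loses any, it contains at least $J$ surviving terms from $(p,t']$. Each of these is at least as large as each lost term, since gates are nonnegative and the profile is non-increasing. Restoring the lost terms thus multiplies the reading by at most $1+p/J\le1+\epsilon$. ∎

**Theorem 2.2 (Tolerant Transformers are counter-free automata).** *The following are equivalent for a task $f$.*

1. *Some Transformer, with unlimited chain of thought, solves $f$ with some tolerance $\epsilon>0$.*
2. *The task $f$ is star-free.*
3. *Some causal Transformer without chain of thought solves $f$ with every tolerance $\epsilon\le1$.*

That is, no combination of the mechanisms in the primer solves parity or majority at all sizes under rounding, however long it thinks.

*Proof.* Assume (1). We first prove regularity by shortening a word in two contexts at once, an idea of Ehrenfeucht et al. (1981).

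If $f$ is not regular, the Myhill–Nerode theorem gives infinitely many distinct functions $w\mapsto f(uw)$. They have only finitely many restrictions to words of any bounded length. So there are prefixes $u_m,u'_m$ for which a *shortest* word $w_m$ satisfying

$$
f(u_mw_m)\ne f(u'_mw_m)
$$

has length tending to infinity. After passing to a subsequence and renumbering, $w_m$ contains $\omega[-m,m]$ for a uniformly recurrent $\omega$.

Apply Lemma 2.1 to the inputs $u_mw_m$, and then, along the resulting subsequence, to $u'_mw_m$. By recurrence, one $p\ge1$ is valid for both radii. For large $m$, we can delete the same $p$ letters of $w_m$ without changing either answer. This contradicts minimality, so $f$ is regular.

Next fix words $u,v$ and a nonempty word $z$. Suppose $f(uz^nv)\ne f(uz^{n-1}v)$ for infinitely many $n$. Apply the lemma to these inputs, with $\omega=\cdots zzz\cdots$. The choice $p=|z|$ is valid for every radius, which gives a contradiction. So $f(uz^nv)$ is eventually constant in $n$. As $\sim$ has finitely many classes, one threshold works for all $u,z,v$. This proves (2).

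Assume (2). Every star-free language is defined, at the last position, by a formula built from token tests, Boolean operations and the strict *since* operator (McNaughton & Papert, 1971; Gabbay et al., 1980). Here "$\varphi$ since $\chi$" holds at $i$ if some $j<i$ satisfies $\chi$ and all positions strictly between satisfy $\varphi$.

As in Yang et al. (2024), store the values of subformulas in the state. Let the gate be $0$ when $x_h$ satisfies $\varphi$ and $1$ otherwise, and take $\psi=\mathbf 1[\tau=0]$. The formula holds exactly when some state satisfying $\chi$ has a nonzero reading. Relative errors preserve whether a number is zero, so (3) follows. Finally, (3) implies (1). ∎

**The Role of Each Assumption.** If readings were exact, a position could count its predecessors. If the totals $\tau_{ij}$ were exact and $\epsilon\le1/2$, a reading of $e^{-n}$ would reveal $n$. Either way, every property of the input length would be solvable.

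Correctness on *all* inputs also matters. On inputs promised to have length $8^q$, a rounded count reveals $q$, and the model can output any predicate of $q$. So these models do have unbounded memory, but no total task can benefit from it.

Positional phases add little. Fix frequencies $\theta\in(\mathbb R/\mathbb Z)^d$. Let the initial state at position $i$ also depend on a phase, which in an $\epsilon$-run may be any point within $\epsilon$ of $i\theta$ in the maximum norm. This covers rotary and sinusoidal encodings, with an error that does not grow with $i$.

**Proposition 2.3 (Rotary encodings do not escape).** *Every task solved with positive tolerance by a Transformer with phases is regular and lies in $\mathrm{AC}^0$.*

In particular, parity and majority remain unsolvable. The proof is in Appendix A.

## 3. Top-$k$ Attention

Most proposed cures for dispersion change only how logits become coefficients, and so are order-blind. Among these, one simple rule is as powerful as all the others.

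A *top-$k$ head* applies `softmax` to the $k$ largest visible logits, or to all of them if there are fewer (see Gupta et al., 2021). We break ties by a fixed total order on states. A *top-$k$ Transformer* has such heads, each looking strictly left or strictly right, with residual connections and ReLU MLPs. It has no positional encoding.

Put $P(m)=(6K\epsilon^{-1}\ln(em))^L$. Let $N$ be the least positive integer such that $P(m)<m/(4K)$ for all $m\ge N$. For an absolute constant $C$,

$$
N\le4K\left(\frac{CKL}{\epsilon}\ln\frac{2KL}{\epsilon}\right)^L .
$$

**Theorem 3.1 (Tolerant order-blind attention reduces to top-$k$).** *Suppose an order-blind Transformer with $L$ layers and unlimited chain of thought solves $f$ with tolerance $\epsilon$.*

1. *A top-$2N$ Transformer with $L$ layers and no chain of thought computes $f$. It is causal if the original is.*
2. *If another task $f'$ satisfies the same hypothesis and agrees with $f$ on inputs of size at most $N$, then $f'=f$.*

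Top-$k$ attention also has a guarantee of its own, which holds for every choice of weights.

**Proposition 3.2 (Top-$k$ attention generalises).** *Every $L$-layer top-$k$ Transformer without chain of thought computes a $(2Kk+1)^L$-sharp task. If it agrees with an $s$-sharp task on all inputs of size at most $s+(2Kk+1)^L$, it agrees at every size.*

**Corollary 3.3 (Sharp tasks are all there is).** *A task is solved with positive tolerance by an order-blind Transformer if and only if it is sharp. Equivalently, it is computed by a top-$k$ Transformer for some $k$.*

That is, the sharp tasks singled out by Veličković et al. (2025) are exactly what a new order-blind attention function can hope to solve.

For fixed $K$ and $L$, both the training size and the value of $k$ in Theorem 3.1 are optimal up to powers of $\ln(1/\epsilon)$.

**Proposition 3.4 (The exponent $L$ is necessary).** *Let $\epsilon\le1/8$, $q=\lfloor1/(4\epsilon)\rfloor$ and $T=\lfloor q^L/2\rfloor$. Over a one-letter vocabulary, a causal order-blind Transformer with $L$ layers decides whether $n\ge T$ with tolerance $\epsilon$. This task agrees with a constant task below size $T$, and an $L$-layer top-$k$ Transformer computing it needs $k\ge T/(2L)$.*

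All four statements are proved in Appendix B.

## 4. Exact Arithmetic

One could respond to these results by giving up tolerance and computing exactly. For a large class of attention functions, doing so forfeits every computable guarantee of size generalisation.

An *attention function* $A$ maps each finite logit vector to a probability vector of the same length. Call it *symmetric* if equal logits receive equal coefficients. Say that it *resists dispersion* if there are $\delta,c>0$ with the following property: whenever all logits are nonnegative and one is at least $\delta$, the positive logits receive total weight at least $c$.

Ordinary `softmax` fails this weak requirement. Average-hard attention meets it. So do $\alpha$-entmax for $\alpha>1$ (Peters et al., 2019), with $\delta=1/(\alpha-1)$ and $c=1$, and $\log n$ scaling (Chiang & Cholak, 2022), with $\delta=1$ and $c=1/2$.

An *$A$-Transformer* has strictly causal dot-product heads normalised by $A$, residual connections, ReLU MLPs and rational weights. We consider the simplest `max` task, which is to report whether a designated token $\star$ occurs.

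**Theorem 4.1 (Symmetric cures have no computable training size).** *Let $A$ be symmetric and resist dispersion. There is no computable function $B$ such that every three-layer $A$-Transformer $\mathcal T$ that solves this task on inputs of size at most $B(\mathcal T)$ solves it on all inputs. This remains true if $\mathcal T$ is promised either to be always right with margin $1$, or to be wrong somewhere with margin $1$.*

Earlier undecidability results concern particular mechanisms and rely on exact threshold tests (Sälzer et al., 2025; Yang et al., 2026). Here $A$ may be smooth, because resistance to dispersion itself supplies the amplification. Top-$k$ attention escapes by breaking ties. The proof is in Appendix C.

## 5. Conclusions

Replacing `softmax` can recover the sharp tasks, and adding gates recovers the star-free ones. Under worst-case rounding, the mechanisms of Equation 1 can go no further, even with discontinuous feedforward maps and unlimited chain of thought.

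Our results concern finite vocabularies and correctness on all inputs. They do not describe what gradient descent finds, and the proof of Theorem 2.2 gives no explicit bound on the automaton. A system that is to do more must leave our assumptions, for example through:

- **Growing precision or depth.** We hold both $\epsilon$ and $L$ fixed as the input grows.
- **Signed or matrix-valued recurrences.** Repeated sign changes compute parity under any relative error, and Equation 1 excludes them. Grazzi et al. (2025) study this route.
- **Restricted inputs.** A promise can rule out the shortened words that our proofs construct.

## Impact Statement

This work is theoretical. It concerns which guarantees are possible for reasoning systems on long inputs.

## A. Proof of Proposition 2.3

Divide the torus into equal cubical cells of side at most $\epsilon/2$. Label a position by the cell containing its phase, and supply the centre of that cell to the model. The error is at most $\epsilon/4$.

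The labels form a finite alphabet, so Lemma 2.1 applies to labelled words. Its proof uses nothing about initial states outside $[-m,m]$, so generated positions may carry labels too.

**Regularity.** Repeat the argument of Theorem 2.2, giving each letter of $w_m$ its two labels from $u_mw_m$ and $u'_mw_m$. Extract $\omega$ over this enlarged alphabet. Positions $0$ and $p$ have equal labels, so $\|p\theta\|\le\epsilon/2$. After the deletion, the retained labels have error at most $3\epsilon/4$. Both runs are therefore permitted, and the same contradiction follows.

**Membership in $\mathrm{AC}^0$.** Let $H$ be the closure of $\mathbb Z\theta$. Let $H^\circ$ be its identity component and $Q$ its number of components. The positive multiples of $dQ\theta$ are dense in $H^\circ$ for every integer $d\ge1$, because a connected compact group has no proper closed subgroup of finite index.

Fix $u,v$ and a nonempty $z$ whose length is divisible by $Q$. By regularity, $f(uz^nv)$ is eventually periodic in $n$, with some period $d$. Suppose it differs from $f(uz^{n-1}v)$ for infinitely many $n$.

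Centre these inputs at the end of a middle copy of $z$, and pass to a subsequence on which the central phases converge to some $\theta_0$. Shift the grid so that no point $\theta_0+i\theta$ lies on a cell boundary. Label centred position $i$ by the cell of $\theta_0+i\theta$. The error is at most $\epsilon/4+o(1)$.

Each factor of the labelled word $\cdots zzz\cdots$ recurs under every shift $p$ that is divisible by $|z|$ and has $\|p\theta\|$ small enough. Such shifts have bounded gaps, so this word is uniformly recurrent and Lemma 2.1 applies. By density, we can choose a valid shift $p=b|z|$ with $b\equiv1\pmod d$ and $\|p\theta\|\le\epsilon/2$. For large $n$ in the resulting subsequence,

$$
f(uz^nv)=f(uz^{n-b}v)=f(uz^{n-1}v),
$$

a contradiction. Thus $z^n\sim z^{n+1}$ for large $n$ whenever $Q$ divides $|z|$.

Barrington et al. (1992) prove that a regular language is in $\mathrm{AC}^0$ if, for every $l\ge1$, the image of $\Sigma^l$ in its syntactic monoid contains no nontrivial group. Suppose such a group existed for one of the languages $f^{-1}(y)$. Let words $z_0,z_1$ of length $l$ represent its identity and another element. Then $z=z_1z_0^{Q-1}$ has length divisible by $Q$, yet its powers never stabilise. This is impossible. ∎

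## B. Proofs for Order-Blind Attention

Until Section B.3, assume the hypothesis of Theorem 3.1. We call words *equivalent* if they are related by $\sim$. Replacing a factor by an equivalent word preserves equivalence.

For intervals of positions $J\subseteq I$, the *flanks* of $J$ in $I$ are the parts of $I$ to its left and to its right. For a causal model, only the left part counts as a flank. We say that:

- $J$ is *$\eta$-buried* in $I$ if each letter's count in $J$ is at most $\eta$ times its count in each flank;
- $J$ is *$k$-covered* in $I$ if each letter occurring in $J$ occurs at least $k$ times in each flank.

### B.1. Edits that Rounding Can Hide

**Lemma B.1 (Buried intervals can be edited).** *Let $I_0\supseteq\dots\supseteq I_L$ be intervals of a word, each $\epsilon$-buried in the previous one, with $I_L$ possibly empty. Deleting $I_L$ gives an equivalent word. So does permuting the letters of $I_{L-1}$.*

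*Proof.* Place the word in any context. At layer $\ell$, let positions in $I_\ell$ omit all of $I_\ell$ from their counts, and let all other positions omit $I_L$. By induction, the state after layer $\ell$ of a position in $I_\ell$ depends only on its letter.

Entering layer $\ell$, states on $I_{\ell-1}$ are therefore functions of letters. Hence each state's count in $I_\ell$ is at most $\epsilon$ times its count in each flank. A position that omits anything on one side omits only members of $I_\ell$, and it counts the whole flank on that side. So these readings are permitted, both before and after deleting $I_L$. The two runs agree at the end marker and at all generated positions.

For the permutation, take $I_L$ empty and use this rule on both words. Through layer $L-1$, states inside $I_{L-1}$ are the same function of the letter in both runs. All positions outside $I_{L-1}$ thus obtain the same readings through layer $L$. ∎

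Call a position *free* if deleting its letter and duplicating its letter both give equivalent words.

**Lemma B.2 (Almost every position is free).** *In a word of length $m\ge1$, at most $P(m)$ positions are not free.*

*Proof.* Put $c_0=1$ and $c_{r+1}=\lfloor(1+\epsilon/2)c_r\rfloor+1$. Given an interval $I$, cut it at the $c_r$-th occurrence of each letter, counted from each end, for every $r$. Since $c_r\ge(1+\epsilon/2)^r$, there are at most $Q=2K(1+3\epsilon^{-1}\ln m)$ cut positions.

Between the $c_r$-th and $c_{r+1}$-th occurrences of a letter lie at most $\epsilon c_r/2$ others. So every maximal uncut interval is $(\epsilon/2)$-buried in $I$.

Start from the whole word and cut recursively for $L$ rounds. At most $(Q+1)^L-1\le P(m)$ positions are cut. Any other position $j$ has a chain of $(\epsilon/2)$-buried intervals ending in $I_L=\{j\}$, so Lemma B.1 deletes it.

Duplicating $j$ at most doubles the counts inside these intervals and leaves their flanks unchanged. Lemma B.1 then deletes both copies. So all three words are equivalent. ∎

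**Lemma B.3 (Covered intervals can be edited).** *Lemma B.1 remains true with "$N$-covered" in place of "$\epsilon$-buried".*

*Proof.* Suppose each letter of a nonempty set $B$ occurs at least $N$ times in a word $y$. We claim that $y$ is equivalent to words with the same set of letters in which all letters of $B$ are arbitrarily frequent.

Suppose all letters of $B$ occur at least $r\ge N$ times, and some $a\in B$ occurs exactly $r$ times. For every letter, protect $r+1$ of its occurrences, or all of them if there are fewer. Delete unprotected free positions, one at a time, until none remains.

The resulting length $m$ is at least $N$. By Lemma B.2,

$$
m\le2Kr+P(m)<2Kr+m/4 .
$$

Thus $m<4Kr$, and $P(m)<m/(4K)<r$. Some occurrence of $a$ is therefore free, and we duplicate it. Repeating this raises all counts in $B$ to at least $r+1$, which proves the claim by induction.

Now take $\ell=L,L-1,\dots,1$ in turn. Replace each flank of $I_\ell$ in $I_{\ell-1}$ by an equivalent word in which every letter of $I_\ell$ occurs at least $|I_\ell|/\epsilon$ times. No new letters appear, so the outer covering conditions persist. The chain is now $\epsilon$-buried. Make the edit by Lemma B.1, and then undo the replacements. ∎

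### B.2. Proof of Theorem 3.1

For part 2, we argue as Gopalan et al. (2016) do for low-sensitivity functions. Suppose a shortest input on which $f$ and $f'$ differ has length $m>N$. Since $2P(m)<m$, some position is free for both tasks. Deleting it gives a shorter disagreement.

For part 1, we define a hierarchy of *blocks* with parameter $k=N$. The input is the only block of level $0$. Within a block, *mark* the first $k$ and last $k$ occurrences of each letter, or only the first $k$ in the causal case. Its children are the marked singletons and the maximal unmarked intervals, which we call *gaps*. Each gap is $k$-covered in its parent. A block with at least two positions descends from the input through gaps only.

Within a block $I$, let $\mu(U)$ be the sum over letters of their counts in $I\cap U$, each capped at $k$. For $i\in I$, put

$$
\sigma(i)=\mu(\{j<i\})+\mu(\{j\le i\})-\mu(\{j>i\})-\mu(\{j\ge i\}),
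$$

omitting the last two terms in the causal case. Then $\sigma(i+1)\ge\sigma(i)$, with equality exactly when both positions are unmarked. So $\sigma\in[-2Kk,2Kk]$ identifies the children of $I$ and their order.

The *address* of a block is its sequence of $\sigma$-values from the top down. The *summary* of an input records, for each address of level $L-1$ and each letter, the count of that letter in that block, capped at $2k$.

*The summary determines $f$.* Two inputs with the same summary have the same ordered list of addresses of level $L-1$. A position that is unmarked in its block of that level lies at the end of a chain of $L$ covered intervals. Lemma B.3 deletes it, and all marks and addresses stay the same.

After all such deletions, corresponding blocks of the two inputs have equal letter counts. Lemma B.3 lets us permute each block into its counterpart, again without changing the addresses. The inputs are therefore equivalent.

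*A top-$2k$ Transformer computes the summary.* Suppose that, after $\ell$ layers, each position holds a one-hot encoding of its token and its address of level $\ell$. For each such pair and each permitted side, use a head whose logit and value both indicate that pair. Its output is

$$
\frac{ce}{ce+v-c},
$$

where $c$ is the pair's count and $v$ is the number of visible positions, both capped at $2k$.

The head for the marker on that side has $c=1$, which reveals $v$. All capped counts are then determined, and so is the next entry of the address. Only finitely many configurations occur, so a ReLU MLP implements this map exactly. At layer $L$, the end marker obtains the summary in the same way and outputs $f$. ∎

### B.3. Proof of Proposition 3.2

A top-$k$ layer depends only on $x_i$ and the counts of states capped at $k$. Build the two-sided block hierarchy with parameter $k$. Let $U$ consist of the positions marked in blocks of levels $0,\dots,L-1$. Then $|U|\le(2Kk+1)^L-1$.

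Delete any set of positions outside $U$. We show by induction that surviving states are unchanged after layer $\ell$, and that within each block of level $\ell$ they depend only on the letter.

By the inductive hypothesis, every state entering layer $\ell$ in a gap of level $\ell$ occurs at $k$ marked positions in each flank. A head that sees a member of the gap also sees the flank beyond it. So members of the gap have no effect on any capped count. Every deleted position lies in such a gap, and both assertions follow.

Thus $U$ is a certificate. Given an $s$-sharp target, delete everything outside $U$ and the target's certificate. Both answers are preserved, and at most $s+(2Kk+1)^L$ positions remain. ∎

### B.4. Proof of Corollary 3.3

Theorem 3.1 and Proposition 3.2 show that tolerant order-blind tasks are top-$k$ tasks, and that these are sharp. It remains to solve an $s$-sharp task with tolerance. Related links between certificates and logic appear in Sankaran et al. (2014).

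A shortest $w$ with $f(uw)\ne f(u'w)$ has length at most $2s$, since a position outside both certificates could be deleted. So $f$ is regular.

Suppose $z\sim z^2$, and let $y$ be a subsequence of $z$. A certificate for $u(zzz)^{s+1}v$ misses the middle copy in one of the triples. We may reduce that copy to $y$. Collapsing the remaining powers of $z$ gives $f(uzv)=f(uzyzv)$. Hence $zyz\sim z$.

It follows that the finite monoid $\Sigma^*/{\sim}$ satisfies $(abc)^\pi b(abc)^\pi=(abc)^\pi$, where $\pi$ denotes the idempotent power. By Thérien & Wilke (1998), every language recognised by such a monoid is definable using token tests, Boolean operations and the operators "at some earlier position" and "at some later position". Each operator asks whether a count is nonzero. An order-blind layer answers that question with any tolerance. ∎

### B.5. Proof of Proposition 3.4

Group the input positions into classes of equal state. First suppose $n\le q^L$. We arrange that classes entering layer $\ell$ have size at most $M=q^{L-\ell+1}$.

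For $\ell<L$, a position with $c$ earlier classmates reads a count $\tilde c$ with $|\tilde c-c|\le M/(4q)$. It appends $\lfloor4q\tilde c/M\rfloor$ to its state. Classmates that append the same number have distinct values of $c$ in a half-open interval of length $3M/(4q)$. There are at most $M/q$ of them, as required.

At layer $L$, classes have size at most $q$. The end marker reads each size with error at most $1/4$, so it recovers $n$ exactly.

For arbitrary $n$, the sum $\tilde n$ of these last readings satisfies $\tilde n\approx n$. If $\tilde n>(1+\epsilon)T$, then $n>T$ and the model answers yes. Otherwise $n\le(1+\epsilon)^2T\le q^L$, and the exact count applies.

On a one-letter vocabulary each block has at most one gap. So the certificate of Section B.3 has at most $2kL$ positions, and a top-$k$ Transformer is constant for $n\ge2kL$. This forces $T\le2kL$. ∎

## C. Proof of Theorem 4.1

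We may take $\delta$ and $c$ rational. We reduce from the halting problem for two-counter machines started with empty counters (Minsky, 1967), assuming the initial state is not halting.

Given a machine, let the vocabulary consist of its transitions, the token $\star$, two fillers $\mathtt p,\mathtt q$, and two step tokens $\mathtt s_0,\mathtt s_1$. Every pointwise map below is bounded and piecewise linear for each token, so ReLU MLPs implement it exactly.

**Layer 1: checking the machine.** As in Jiang et al. (2025), we recover counters from prefix counts. With all logits zero, symmetry makes attention uniform. Position $i$ sees $i$ positions, including the begin marker. It therefore obtains $1/i$ and every prefix count divided by $i$. Let $\phi_i$ be the frequency of $\mathtt p$ that it sees.

At a transition token with source state $q$, define these integers from the earlier transitions:

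- $X$ is $\mathbf 1[q\text{ is initial}]$, plus the number of transitions into $q$, minus the number out of $q$;
- $Y$ is the number of increments minus the number of decrements of the counter being used;
- $H$ is the number of transitions into the halting state.

Put $V_i=|X-1|+H$. Add $|Y|$ for a zero test, or $\max(0,1-Y)$ for a decrement. If the earlier transitions form a legal run, then $V_i=0$ exactly when this transition continues it. Set

$$
z_i=\frac{\mathbf 1[\text{this transition halts}]-V_i}{i},
$$

and put $z_i=0$ at all other tokens.

Only the first halting transition can have $z_i>0$, and then $z_i=1/i$. An earlier violation at $j$ contributes at most $-1/j<-1/i$. So $\sum_i z_i>0$ implies that the input contains a legal halting run as a subsequence.

This layer also computes $b_i=2\delta\max(0,\phi_i-1/4)$ at step tokens, and $b_i=0$ elsewhere. Let $\chi_i$ indicate $\mathtt s_1$.

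**Layer 2: carrying the result.** The end marker uses logit $\delta$ on transitions, logit $0$ elsewhere, and values $z_i$. By symmetry, the output $S$ is a nonnegative multiple of $\sum_i z_i$. If the input begins with a halting run of length $h$ and has no other transitions, then $S\ge c/h^2$, whatever follows. The MLP sets

$$
t=\min\big(\max(S,0),\ \phi_{n+1}\big).
$$

**Layer 3: amplifying it.** The end marker uses two heads with values $\chi_j$. Their logits are $b_j$ and $b_j+t\chi_j$. Let $\Delta$ be the second output minus the first. If the input contains no halting run, then $t=0$ and so $\Delta=0$.

Suppose the machine halts in $h$ steps. We construct an input with $\Delta\ge c/2$. Its staircase of ties is in the spirit of the smoothness lower bounds of Epasto et al. (2020).

Choose an integer $J$ such that $t_0=\delta/J<c/h^2$, and an integer $Q\ge4/c$. After the halting run, place groups $G_0,\dots,G_{2J}$ of step tokens, with $|G_r|=Q^{2J-r}$. Group $G_{2r}$ consists of tokens $\mathtt s_0$ with $b=rt_0$. Group $G_{2r+1}$ consists of tokens $\mathtt s_1$ with $b=rt_0$.

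These values are attainable, since fillers appended to any prefix can make the next frequency equal to any rational in $(0,1)$. Finish with fillers that make $\phi_{n+1}=t_0$. Then $t=t_0$.

In the first head, each odd group ties with an even group that is $Q$ times larger. By symmetry, its output is at most $1/Q$.

In the second head, each odd group ties with an even group that is $Q$ times smaller. These pairs hold all the positive logits, and the largest logit is $\delta$. They receive total weight at least $c$, so the output is at least $cQ/(Q+1)\ge c-1/Q$. Hence $\Delta\ge c-2/Q\ge c/2$.

**The answer.** One further head has logit $\delta$ and value $1$ on $\star$, with both zero elsewhere. Its output $O$ is at least $c$ if $\star$ occurs, and zero otherwise. Let $\mathcal T$ answer by the sign of

$$
\frac2cO-1+\frac4c\max(\Delta,0).
$$

On every input containing no halting run, $\mathcal T$ is right with margin $1$. If the machine halts, the input constructed above has no $\star$ but scores at least $1$.

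A computable bound $B$ would then force an error on some input of size at most $B(\mathcal T)$. That input contains a halting run. So the machine would halt within $B(\mathcal T)$ steps if it halts at all, which would decide the halting problem. ∎
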